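# Structural Equivalence and Identification of Tree Adjoining Grammars with Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Seesi, Rajasekaran and Ammar [1] infer Linked Single Adjoining Tree Adjoining Grammars (LSA-TAG²) from skeletons with links, but their oracle and their criterion of success concern only strings. We ask whether the set of linked skeletons can itself be compared and learned. We prove that structural inclusion is decidable for all TAG² with links in which every piece of backbone between adjoining nodes carries a terminal. For LSA-TAG², we classify all 32 sets of auxiliary tree types. For 18 of them, structural equivalence is decidable, and reversible grammars are learnable from positive examples in polynomial time and data. For the other 14, it is undecidable whether adding one tree to a reversible grammar changes its linked skeletons. Reversible grammars are still identifiable in the limit in these cases, but no computable function bounds the data required.

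**Keywords:** Grammatical Inference, TAG, Structural Equivalence, Decidability.

## 1. Introduction

Two grammars are structurally equivalent if they generate the same trees once the non-terminal labels are erased. For Context Free (CF) grammars, this relation is decidable [15][16], and the reversible grammars are identifiable from positive structural examples [18]. We consider the corresponding questions for Tree Adjoining Grammars (TAGs) with links [12], in the tagged form TAG² used to model RNA [14].

Al Seesi, Rajasekaran and Ammar [1] introduced the subclass LSA-TAG² and an inference algorithm for it. The algorithm reads linked skeletons and asks subset and equivalence queries about string languages. Its aim is the correct string language, so its output need not generate the correct skeletons. Auxiliary trees in their model have five types, a to e. In decomposing a skeleton, the algorithm meets three conflicts between types: b/c, b/d and c/e.

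Earlier positive results beyond CF grammars use data that reveal how an object was produced. Kasprzik [13] learns multi-dimensional trees, which display TAG derivations. Bojańczyk [4] compares and learns transducers whose output positions are marked with their origins. Links reveal less, because they show neither the order of all adjoinings nor the tree that contributed a node without terminal children.

In this paper, we determine when links are enough. Call a set of types **tame** if it contains neither {b, d} nor {c, e}. Table 1 gives the classification. The conflict b/c turns out to be harmless, while either of the other two causes undecidability. We also prove decidability for a class of TAG² with arbitrary tree shapes and any number of adjoining nodes.

| Problem | Tame sets | All other sets |
|---|---|---|
| Structural inclusion and equivalence | decidable | undecidable |
| Identifying the linked skeletons of reversible grammars from positive examples | polynomial time and data | possible, with no computable bound on the data |
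| Identifying the linked skeletons from a structurally complete sample, membership queries and the queries of [1] | possible | impossible |

**Table 1** The classification

Our general decidability proof uses Courcelle's method of defining a parse in monadic second-order (MSO) logic [5]; see [11] for its general form. What must be shown here is that links make such a parse definable. The closest undecidability results are those of Ibarra [10] on transducers with unary output and of Halava and Harju [8] on weighted automata, from which we reduce. Both use unrestricted nondeterminism. Our two automata have the same reversible moves and differ in a single loop. To our knowledge, structural equivalence with links has not been studied before.

Sections 2 and 3 give the definitions. Section 4 presents the decision algorithms, and section 5 proves undecidability. Section 6 gives the inference algorithm, section 7 analyzes the cost of inference, and section 8 concludes.

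## 2. Model Definition

A TAG² has finite sets of initial and auxiliary trees, a starting symbol S, and a set F of final non-terminals. Initial trees have root label S and terminal leaves. The leaves of an auxiliary tree are terminals, except for the foot, which has the same label as the root. The path from root to foot is the **backbone**. As in [1], every elementary tree contains a terminal, and any non-terminal node may be tagged, including the root and the foot.

An auxiliary tree with root label X can be adjoined at a tagged node labeled X. The tree is inserted immediately above that node, which takes the place of the foot. The old tag is used up, and the tags of the inserted tree become available. A derivation is **complete** if all remaining tags are on labels in F. We ignore the labels of nodes that are not roots, feet or tagged nodes. We also ignore trees that occur in no complete derivation.

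The terminals contributed by one occurrence of an elementary tree form a **link class**. The **linked skeleton** of a derived tree keeps its shape, terminals and link classes, and erases its non-terminal labels and tags. Let **LS(G)** be the set of linked skeletons of complete derivations of G. Structural inclusion and equivalence refer to these sets. Membership in LS(G) is decidable, since every adjoining adds a terminal.

A backbone node with exactly one child is **bare**. In an LSA-TAG², an initial tree is a tagged root with terminal children. An auxiliary tree has all its non-terminal nodes on the backbone and exactly one tag. Its **adjoining label** is the label of the tagged node.

A **floor** is a backbone node other than the foot, together with its terminal children on either side. We write • for a bare floor. A **block** is a nonempty sequence of floors that are not bare. The **upper part** of an auxiliary tree consists of the floors strictly above the tagged node, and the **lower part** consists of the rest. The restrictions of [1] allow exactly the trees in Table 2.

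| Type | Upper part | Lower part | Root label and adjoining label |
|---|---|---|---|
| a | block | block | arbitrary |
| b | block | empty | equal |
| c | empty | block | equal |
| d | block | • | different |
| e | • | block | different |

**Table 2** Auxiliary tree types

For a set Θ of types, a **Θ-grammar** is an LSA-TAG² that uses only those types. Trees of types b and c are called **idle**, because they cannot change the label.

## 3. Preliminaries

An LSA-TAG² derivation is a sequence α₀α₁…αₖ in which α₀ is initial. Let uᵢ and lᵢ be the upper and lower parts of αᵢ. The derived tree consists of the **stack** of floors

u₁u₂…uₖ lₖ…l₂l₁

placed above α₀. Write sk(α) for the skeleton of α and tsk(α) for the skeleton with its tag retained. The **trace** of the derivation is the word

sk(α₀) tsk(α₁) … tsk(αₖ₋₁) sk(αₖ),

or just sk(α₀) if k = 0. The trace determines the linked skeleton.

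The traces of complete derivations are accepted by a finite **trace automaton**. Its states are the labels, a new start state and a new accepting state. An initial tree α leads on sk(α) from the start state to S, and also to acceptance if S ∈ F. An auxiliary tree β with root label X and adjoining label Y leads from X to Y on tsk(β). If Y ∈ F, it also leads from X to acceptance on sk(β). Useless states are removed.

**Definition:** An LSA-TAG² is **reversible** if:

1. Distinct auxiliary trees with the same tagged skeleton have different root labels and different adjoining labels.
2. F = {f}, where f is neither S nor the root label of an auxiliary tree. The trees with adjoining label f, called **end trees**, have a common type and distinct skeletons.

The trace automaton of a reversible grammar is zero-reversible, meaning that it and its reversal are both deterministic.

A learner maps finite sets of linked skeletons to grammars. A finite set C ⊆ LS(G) is **characteristic** if the learner returns a grammar structurally equivalent to G on every finite E with C ⊆ E ⊆ LS(G). **Polynomial time and data** means that the learner runs in polynomial time and has characteristic sets of total size polynomial in the size of G (compare [9]).

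We use three published results.

**Fact 3.1** [6][19]: A set of finite ranked trees is MSO definable if and only if it is regular, and both translations are effective. Hence it is decidable whether an MSO sentence holds throughout a given regular set of trees.

**Fact 3.2** [3]: There is a polynomial time algorithm, ZR, with the following property. Every zero-reversible automaton without useless states has a set of accepted words, of polynomial total size, such that ZR returns that automaton, up to renaming, on every finite set of accepted words containing it.

**Fact 3.3** [8]: Given a nondeterministic finite automaton with integer weights on its transitions, it is undecidable whether every word has an accepting path of total weight zero.

## 4. The Decision Algorithms

### 4.1 Fully Linked Grammars

In this subsection, grammars are arbitrary TAG² with links. A **site** is a tagged node that is not the root or foot of an auxiliary tree. Remove the foot from a backbone and cut the remaining path immediately above each site. The pieces are its **segments**. Adjoining never inserts anything inside a segment.

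**Definition:** A grammar is **fully linked** if no segment consists entirely of bare nodes.

Adjoining at a site, and then repeatedly at the roots and feet of the inserted trees, places a sequence of auxiliary trees above the site. We call this sequence, read from the top, its **pile**. Treating such trees as a sequence follows Schabes and Shieber [20], and the regularity of root and foot adjoining goes back at least to Rogers [17].

**Lemma 4.1:** The piles that a complete derivation may place above a site labeled X form an effectively regular language.

**Proof:** Divide the auxiliary trees with root label X into four sets. Those in P have a tagged foot and an untagged root, and those in Q have the reverse. Those in J have both tagged, and those in O have neither. Add the empty word to O if X ∈ F. The permitted piles form the least set K containing O ∪ PK ∪ KQ ∪ KJK. The language

`P*OQ*(JP*OQ*)*`

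is contained in K, contains O, and is closed under the three operations. It therefore equals K. □

The nodes of a derived tree correspond to the non-foot nodes of the tree occurrences used. Color each node by the elementary tree node of which it is a copy. The **assembly** of a complete derivation is a second tree on these colored nodes, with three kinds of edges:

- **chᵢ** leads from a node to its i-th child within the same occurrence, unless that child is the foot.
- **first** leads from a site to the root of the top tree of its pile, if the pile is nonempty.
- **next** leads from the root of a tree in a pile to the root of the following tree, if there is one.

Adjoinings at different tags are independent. Assemblies are therefore characterized by local conditions on colors, together with the conditions of Lemma 4.1 on piles. They form an effectively regular set of trees.

We view a linked skeleton as a relational structure with terminal labels, i-th child relations and the link relation.

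**Lemma 4.2:** For any grammar, there are MSO formulas Φ that define the linked skeleton inside the assembly.

**Proof:** Two terminals are linked exactly when they are connected by ch edges, ignoring direction. Consider the i-th child of x in the derived tree.

*Case 1:* y = chᵢ(x) exists. The child is first(y) if that exists, and y otherwise.

*Case 2:* The i-th child of the color of x is a foot. Let r be the root of the occurrence containing x. The child is next(r) if that exists. Otherwise, it is the site from which r is reached by a first edge followed by next edges.

These descriptions use only colors, edges and reachability, so they are expressible in MSO. □

**Lemma 4.3:** For a fully linked grammar, there are MSO formulas Ψ that define the assembly of a derivation inside its colored linked skeleton.

**Proof:** Define the **head** of an internal skeleton node as follows. If its color is a backbone node whose i-th child is on the backbone, the head is its i-th child. Otherwise, the head is its first child.

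Following heads from the top of a pile leads to the site below the pile. This holds by induction on the number of trees inserted in and within the pile. The path follows the backbone of each tree of the pile, crosses the smaller piles on that backbone by the induction hypothesis, and leaves through the foot.

We now associate with every node x a terminal of the same occurrence.

*Case 1:* The color of x is not on a backbone. Follow heads to a leaf. Apart from crossing piles, this path follows first children within the occurrence of x. It ends at a terminal of that occurrence.

*Case 2:* The color of x is a backbone node that is not bare. Move to the leftmost child that is not the head, and then follow heads. After crossing a possible pile, the path reaches a node of the same occurrence to which case 1 applies.

*Case 3:* The color of x is bare. Its segment contains a node that is not bare. Since nothing is inserted inside the segment, we reach that node by a number of parent steps or head steps fixed by the color of x. Then apply case 2.

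This association is MSO definable. Two nodes belong to the same occurrence exactly when their associated terminals lie in the same link class. The edges of the assembly can now be recovered.

- The node chᵢ(x) is the unique node of the appropriate color in the occurrence of x.
- For a site y = chᵢ(x), let z be the i-th skeleton child of x. If the site y is the initial root, let z be the root of the skeleton. Then first(y) = z, unless z = y, in which case the pile is empty.
- For the root r of an auxiliary occurrence, let x be the node of that occurrence whose color is the parent of the foot, and let z be the head of x. If z is colored as an auxiliary root, then next(r) = z. Otherwise z is a site and the pile has ended. □

**Theorem 4.1:** Given any TAG² with links G and any fully linked H, it is decidable whether LS(G) ⊆ LS(H).

**Proof:** Take Φ and Ψ for H. Consider the following statement about a linked skeleton t:

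*There is a coloring κ such that Ψ(t, κ) is an assembly of H and Φ(Ψ(t, κ)) has the same relations as t.*

By Lemmas 4.2 and 4.3, every t ∈ LS(H) satisfies it. Conversely, a skeleton that satisfies it is the skeleton of an assembly of H, and so belongs to LS(H).

All the structures involved have the same nodes. Substituting formulas for relations thus turns the statement into an MSO sentence defining LS(H). Substitute into this sentence the formulas of Lemma 4.2 for G. The inclusion holds exactly when the resulting sentence is true in every assembly of G, which is decidable by Fact 3.1. □

### 4.2 Tame Sets of Types

The maximal tame sets are {a, b, c}, {a, d, e}, {a, c, d} and {a, b, e}. The last three allow bare segments and need a separate argument.

**Lemma 4.4:** Let Θ be {a, d, e}, {a, c, d} or {a, b, e}. The trace of a derivation using types in Θ is determined by Θ and the linked skeleton, and is computable in polynomial time.

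**Proof:** The initial tree is at the bottom of the skeleton, and k is the number of remaining link classes. If k ≤ 1, the trace can be read directly.

Let k ≥ 2. Then α₁ has type a exactly when the top and bottom floors of the stack carry terminals of the same link class. Otherwise, two types remain.

*Case 1:* Θ is {a, d, e} or {a, c, d}. The type is d exactly when the bottom floor is bare.

*Case 2:* Θ is {a, b, e}. The type is e exactly when the top floor is bare.

The type tells us whether each part of α₁ is empty, bare or a block. A block is the maximal run of floors of one link class at the relevant end of the stack. Indeed, the floors of α₂, …, αₖ lie between the two parts and carry no terminal of α₁. This determines tsk(α₁). Remove its floors and repeat. □

**Theorem 4.2:** If Θ is tame, structural inclusion and equivalence of Θ-grammars are decidable.

**Proof:** An {a, b, c}-grammar has no bare nodes, so Theorem 4.1 applies. For the other maximal sets, Lemma 4.4 reduces the problem to inclusion between trace automata. □

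## 5. Undecidability Proof

**Theorem 5.1:** Let Θ be {b, d} or {c, e}. It is undecidable whether LS(G) = LS(G′) for reversible Θ-grammars G and G′. This holds even when G′ is G with one additional tree and both generate the same regular string language over one terminal.

### 5.1 Moves and Loops

Consider a finite automaton with initial state S and accepting state f. A transition is a **move** if it changes the state, and a **loop** otherwise. We say that a loop **skips** its letter. The **behavior** of the automaton is the set of pairs (w, k) such that w has an accepting run with exactly k moves.

Assign to each letter its own floor, not bare. Turn loops into trees of type b and moves into trees of type d, and add one initial tree. A run with behavior (w, k) produces the floors of w, each a separate link class, followed by k bare floors. With types c and e instead, it produces k bare floors followed by the floors of w in reverse. In either case, equality of behaviors is exactly structural equivalence.

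The grammar is reversible provided that:

- the moves leaving any one state have distinct letters;
- the moves entering any one state have distinct letters;
- f ≠ S has one incoming move and no outgoing transition.

### 5.2 The Construction

Start from an automaton as in Fact 3.3. The empty word can be checked separately. By copying transitions, give the automaton a new initial state q₀ with no incoming transitions and a single accepting state q_f ≠ q₀ with no outgoing transitions. Add 1 to the weight of every transition leaving q₀. Call the result U, with alphabet Σ and weight function γ. The following property is then undecidable:

**(P)** Every nonempty word labels a path of weight 1 from q₀ to q_f.

Choose W ≥ 1 bounding the absolute values of the weights. Both the elements of Σ and the transitions of U will serve as letters, called **data letters**. For v ∈ Σ, let Y(v) consist of one or more copies of v, followed by 2W+1 consecutive copies of τ for each transition τ labeled v. Choose the numbers of copies of v so that all Y(v) have the same length n ≥ 2W+1. Distinct words Y(v) share no letters.

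Set K = n − W − 1 ≥ 1. Take further letters ¢, x, y, #, σ, u₁, u₂, u₃ and z₀, …, z_K, and put Z = z₀…z_K.

Box 1 defines an automaton M. An arrow labeled by a word denotes a path of moves whose interior states are new and have no loops. The automaton **M′** is M with one additional loop, on ¢ at S.

```
Main line
(M1) S --xy--> g
(M2) g --#--> g1 --Z--> h          loops: σ at g1; every z_i at h
(M3) h --Y(v)--> g                 for each v in Σ
(M4) g --u1 u2--> g2 --u3--> f     loop: u2 at g2

Detour
(D1) S --¢--> s                    loops: ¢ and x at s
     s --xy--> q_f
     s --y--> q_0
(D2) p --#--> p' --σ^K Z--> p''    for each state p ≠ q_f of U
                                   loops: σ at p'; every z_i and
                                   every data letter at p''
(D3) p'' --τ^(W+1+γ(τ))--> q       for each transition τ from p to q
                                   loops: every data letter at
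                                   every state of U
(D4) q_f --#--> r_0 --σ--> r_1 --σ--> ... --σ--> r_(K-1)
     r_j --z_0 ... z_(K-1-j)--> h  for 0 ≤ j < K
(D5) q_f --u1--> g2
```
**Box 1** The automaton M

The new loop lets M′ skip ¢ and stay on the main line, whereas M must take the detour. The detour simulates U, choosing transitions by skipping data letters. To keep pace, it moves on copies of σ that the main line skips. If a word supplies too few copies, (D4) returns the run to the main line.

**Lemma 5.1:** M and M′ give reversible grammars.

**Proof:** The two automata have the same moves. The states that can have several outgoing moves are:

- S, on x and ¢, and s, on x and y;
- g and q_f, on # and u₁;
- h, on distinct letters of Σ;
- the states p″, on distinct transitions;
- the states rⱼ, on σ and z₀.

The states that can have several incoming moves are:

- g, on y and the distinct last letters of the words Y(v);
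- h, once on each of z₀, …, z_K;
- g₂, on u₁ and u₂;
- the states of U, on distinct transitions and at most once on y.

The condition on f holds by (M4). □

A **round** is a word #σʲZζY(v), where ζ is any word over z₀, …, z_K. It is **full** if j ≥ K. The main line reads a round, from g back to g, in

ρ = K + 2 + n

moves.

Suppose the round is full and τ is a transition from p to q labeled v. The detour can then read it from p to q. It moves on #, skips j − K copies of σ, and moves on the remaining copies and on Z. It skips to the first τ, moves along (D3), and skips the rest of the round. The number of moves is

1 + K + (K+1) + (W+1+γ(τ)) = ρ + γ(τ).  (1)

**Lemma 5.2:** If (P) holds, M and M′ have the same behavior.

**Proof:** It suffices to match in M each accepting run of M′ that uses the new loop. No move enters S, so this loop is used only at the beginning. If the run then moves to s, the same skips can be made at s instead.

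Otherwise, the run stays on the main line. Its word has the form

¢ⁱ xy R₁…Rₘ u₁u₂ˡu₃,

where i, l ≥ 1, m ≥ 0, and R₁, …, Rₘ are rounds with letters v₁, …, vₘ. Let k ≥ 0 be largest such that R₁, …, Rₖ are all full. We first bring M to q_f after these k rounds, exactly one move ahead of the main line. It begins by moving on the first ¢ and skipping the other copies.

- If k = 0, it moves on xy to q_f. It has made three moves, against two on the main line.
- If k > 0, it skips x and moves on y to q₀, making two moves in all. It then simulates a path of weight 1 for v₁…vₖ, which exists by (P). By (1), it arrives at q_f one move ahead.

It remains to rejoin the main line while giving up that move.

*Case 1:* k = m. M uses (D5) and skips every u₂. It reaches g₂ in one move, where the main line uses two.

*Case 2:* k < m. The next round has j < K copies of σ. M follows (D4) through rⱼ and skips the remaining z letters at h. This takes 1 + j + (K − j) = K + 1 moves, where the main line uses K + 2.

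The two runs are now in the same state, at the same position, with the same number of moves. M copies the rest of the given run. □

**Lemma 5.3:** If M and M′ have the same behavior, (P) holds.

**Proof:** Let v₁…vₘ be a nonempty word. Let Rᵢ be the round for vᵢ with exactly K copies of σ and with ζ empty. M′ accepts

¢ xy R₁…Rₘ u₁u₂u₃

with mρ + 5 moves. Consider a run of M that does the same. It must move on ¢, and after xy it is in q₀ or q_f.

The run cannot be in q_f at the start of a round. It would be forced along (D4), where it could not read the K-th σ. In particular, it starts R₁ in q₀, having made two moves.

Suppose it starts Rᵢ in a state p ≠ q_f of U. It must move to p′. It cannot skip any σ, because it needs all K copies before it can read z₀. Thus it is in p″ after Z. The letter following Y(vᵢ) is # or u₁, and neither can be read at p″ or inside a path of (D3). The run must therefore complete such a path within Y(vᵢ). That path belongs to a transition τᵢ leaving p and labeled vᵢ. The run stays at its target for the rest of the round, since states of U have no moves on data letters.

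After the last round, the run must be in q_f in order to read u₁. It finishes with two moves. Hence τ₁…τₘ is a path from q₀ to q_f, and by (1) the run has mρ + 4 + γ(τ₁) + … + γ(τₘ) moves. The path must have weight 1. □

**Proof of Theorem 5.1:** Lemmas 5.1–5.3 give everything except the statement about strings. Use a single terminal. Give the floor for ¢ one terminal on the left, and the floor for u₂ one on the right. Give the other floors distinct numbers of terminals, each at least two.

Every accepting run visits g₂. Replacing each use of the new loop by an additional skip of u₂ at g₂ preserves the yield, so the string languages agree. Over one terminal, the string language of an LSA-TAG² is a homomorphic image of its regular set of traces, and is therefore effectively regular. □

**Observation 5.1:** Theorems 4.1 and 4.2 fail if the links are erased, even for type a alone. Take an automaton from Fact 3.3. Turn each transition τ into a tree of type a whose upper part is the floor for its letter and whose lower part has W+1+γ(τ) copies of one further floor. An unlinked skeleton then records exactly a word and a path weight. Apply the same construction, with the same W, to the one-state automaton that accepts every word with weight zero. Its unlinked skeletons are included in those of the first grammar exactly when the property in Fact 3.3 holds.

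## 6. The Inference Algorithm

Despite Theorem 5.1, all reversible grammars can be identified in the limit, in the sense of Gold [7]. The reason is that a linked skeleton shows how many idle trees were used, although it may not show which ones.

A link class of the stack is **gapless** if its floors are consecutive. The **excess** of a skeleton is the number of gapless classes minus the number of bare floors.

Trees of types b, c, d and e contribute one gapless class each, and those of types d and e also contribute one bare floor. A tree of type a has a gap unless it is last. The excess is therefore the number of idle trees, plus 1 if the last tree has type a.

In Box 2, LSₘ(H) denotes the finite, computable set of members of LS(H) with at most m nodes. If a step cannot be carried out, the algorithm returns an arbitrary grammar.

```
Infer(E)
1. Take the examples of least excess. Compute their traces by
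   Lemma 4.4 for {a,d,e} and run ZR. Name the states canonically
   and convert the automaton to a grammar H0. If an end tree has
   no bare floor, tag its second backbone node.
2. Form all candidates obtained from H0 by adding idle trees at
   non-final labels, using blocks that are gapless classes in E.
   Order them by number of added trees, then lexicographically.
3. Discard each candidate H for which LS(H) does not contain E.
4. Let m be the largest number of nodes in an example. Return the
   first remaining H for which LS_m(H) is minimal under inclusion.
```
**Box 2** Inference from positive examples

**Lemma 6.1:** Let G be reversible, and let G₀ be G without its idle trees. There is a set C₀ ⊆ LS(G), of polynomial total size, such that H₀ = G₀ whenever C₀ ⊆ E ⊆ LS(G). Equality is up to renaming and the positions of the tags in end trees of type a.

**Proof:** Deleting the idle trees from a complete derivation leaves a complete derivation that visits the same labels. All end trees have the same type, so the members of LS(G) of least excess are exactly those of LS(G₀).

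The trace automaton of G₀ is zero-reversible. Let C₀ consist of the skeletons of the words given by Fact 3.2. Step 1 then recovers this automaton, whose letters specify all trees of G₀ except for the tags of end trees. For types d and e, the bare floor determines the tag. For type a, its position does not affect any linked skeleton, since nothing can be adjoined there. □

**Theorem 6.1:** For every reversible LSA-TAG² G, there is a finite C ⊆ LS(G) such that Infer returns one fixed grammar, structurally equivalent to G, whenever C ⊆ E ⊆ LS(G). In particular, Infer identifies LS(G) in the limit.

**Proof:** Begin with C₀. Only finitely many blocks occur as gapless classes in LS(G), so add an example for each. The list of candidates is now independent of E, and it contains a grammar structurally equivalent to G.

For each candidate that misses a member of LS(G), add such a member. Step 3 now retains exactly the candidates H with LS(H) ⊇ LS(G).

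*Case 1:* LS(G) is infinite. For each retained candidate with LS(H) ≠ LS(G), fix a skeleton in the difference. Add an example larger than all these skeletons. The minimal candidates in step 4 are now exactly those equivalent to G, and the first of them is returned.

*Case 2:* LS(G) is finite. Then G has no idle trees, since an idle tree can be repeated. Thus H₀ is equivalent to G. It is the first candidate and is contained in all the others, so it is returned. □

## 7. Time, Data and Queries

### 7.1 Positive Examples

**Theorem 7.1:** If Θ is tame, reversible Θ-grammars are learnable from positive linked skeletons in polynomial time and data. Otherwise, no learner for them has characteristic sets bounded in size by a computable function of the grammar size.

**Proof:**

*Case 1:* Θ is contained in one of the sets of Lemma 4.4. Compute all traces, run ZR, and convert the result to a grammar as in step 1. Fact 3.2 gives the bounds.

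*Case 2:* Θ ⊆ {a, b, c}. Obtain G₀ by Lemma 6.1. For a non-final label X, let P_X, Q_X and O_X be the sets of blocks given by its trees of type b, its trees of type c and its end trees. We know O_X, and must find P_X and Q_X.

In an example, the classes with gaps are exactly the trees of type a other than the end tree. They are nested in derivation order and display their tagged skeletons. They therefore determine the sequence of labels visited.

Suppose X is the root label of a tree of type a that is not an end tree. Idle trees used just before it lie outside its class and inside the preceding class with a gap, if there is one. Those above have type b and those below have type c. One example for each idle tree thus reveals P_X and Q_X.

Any other non-final X occurs only as the last label before f. In such an example, the innermost gapless classes form a word in `P_X* O_X Q_X*`, with blocks as letters. Collect these words. Split each in every possible way at a letter of O_X, and let P and Q be the sets of letters to the left and right of it. Select a resulting pair for which the words of length at most three in `P* O_X Q*` are exactly the collected words of length at most three. This takes polynomial time.

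Include in the characteristic set an example for each word of length at most three, and one that uses all the idle trees at X. The pair (P_X, Q_X) then qualifies.

It remains to show that languages `P*OQ*` and `P′*OQ′*` are equal if they agree up to length three. Suppose w belongs only to the first, and split it accordingly at a letter of O. Keep that letter, the first letter of w outside P′, and the last letter of w outside Q′, where these exist. Delete all other positions. The resulting word has length at most three and belongs to the first language. If it had a valid split for the second language, the same position would give a valid split of w. Hence the languages differ on this short word. Every qualifying pair therefore gives the correct linked skeletons.

*Case 3:* Θ is not tame. We use the argument of de la Higuera [9]. Suppose a computable bound exists, and take G and G′ from Theorem 5.1. Compare LS(G) and LS(G′) on all skeletons up to the larger of their two bounds. If they differ there, the grammars are inequivalent. Otherwise, the union of their characteristic sets is contained in both sets. The learner's output on this union is equivalent to both grammars, so they are equivalent. This would decide the problem of Theorem 5.1. □

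### 7.2 Structurally Complete Samples

A finite list of members of LS(G), possibly with repetitions, is **structurally complete** if we can choose one derivation for each entry so that every tree, and every pair of consecutive trees, occurring in a complete derivation of G is represented. The use of such a sample with membership queries goes back to Angluin [2].

**Theorem 7.2:** If Θ is tame, an algorithm given a structurally complete sample and membership queries for linked skeletons can halt with a grammar structurally equivalent to the target Θ-grammar. Otherwise, no algorithm can do so, even with additional membership, subset and equivalence queries about the string language.

**Proof:** Suppose Θ is tame. The sample bounds both the number and the sizes of the elementary trees, leaving finitely many Θ-grammars up to renaming. Use Theorem 4.2 to find the inequivalent pairs. For each pair, search for a distinguishing skeleton and query it. Any candidate that agrees with all the answers is correct.

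Now suppose Θ is not tame and such an algorithm exists. Take G and G′ from Theorem 5.1, and compute a structurally complete sample for each. If an example lies outside LS(G), the grammars are inequivalent. Otherwise, the concatenation of the samples is structurally complete for both.

Run the algorithm on this sample, answering its queries for G. The answers about strings are computable: we can test whether a queried grammar uses another terminal, and if it does not, both languages are effectively regular. These answers are also correct for G′.

When the algorithm halts, check its skeleton queries against G′. If any answer differs, the grammars are inequivalent. Otherwise, the same run is valid for G′, so its output is equivalent to both. This again would decide the problem of Theorem 5.1. □

## 8. Conclusion

We have shown that links make structural inclusion decidable for TAG² whenever no backbone segment is entirely bare. Within LSA-TAG², one condition on tree types governs the decidability of structural equivalence, exact identification with queries, and the data needed to learn reversible grammars. When it fails, the bare nodes count label changes without showing where they occurred, and that count is enough to encode an undecidable problem.

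Three problems remain open.

- Determining the exact complexity of structural equivalence for fully linked grammars.
- Finding a decidable class of TAG² that contains both the fully linked grammars and the {a, d, e}-grammars.
- Deciding whether Theorem 5.1 holds with a fixed number of non-terminals.
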